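# A Short Proof for Pattern Languages under Concept Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain, Kaufmann, Sharma and Stephan showed that the erasing pattern languages separate their criteria for prediction under concept drift. A martingale succeeds at permanence 7, no frequency learner succeeds at any permanence, and no learner reaches positive density at constant permanence. Their negative results use two pattern constructions and Kolmogorov complexity. We obtain both from one observation: if every variable of a pattern occurs more than $n/3$ times, then a substitution producing a word of length $n$ can distribute at most two letters among the variables. We also remove the halving algorithm from the proof of their permanence bound for finite classes.

The method gives more than the original statement. Positive density is impossible at every permanence, and the least constant permanence at which a martingale succeeds is 4.

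## 1 Introduction

A learner facing concept drift must predict data whose source changes from time to time. Models that restrict these changes in various ways were studied by Blum and Chalasani [2] and by Helmbold and Long [4]. Case, Jain, Kaufmann, Sharma and Stephan [3] require only that each concept stay in force for a minimum time. We use their definitions.

Let $\mathcal N=\{0,1,2,\ldots\}$, and write $[s,t)$ for $\{s,\ldots,t-1\}$. A *permanence* is a non-decreasing function $p$ from $\mathcal N$ to the positive integers. Logarithms are to base 2.

**Definition 1** *For a class $\mathcal S$ of computable functions, $\mathcal S[p]$ consists of the functions $f$ such that every argument lies in an interval $I$, with $|I|\ge p(\min I)$, on which $f$ agrees with a member of $\mathcal S$.*

A *learner* is a total computable function $M$ on finite sequences. It is *correct* on $f$ at $t\ge1$ if $M(f(0)\ldots f(t-1))=f(t)$.

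**Definition 2** *Let $A$ be the set of arguments at which $M$ is correct on $f$. Then $M$ learns $f$*

- *with* frequency $a$ out of $b$, *where $1\le a\le b$, if any $b$ consecutive positive arguments include at least $a$ members of $A$;*
- *with* density $q$ *if $\liminf_t |A\cap[0,t)|/t\ge q$;*
- *with* uniform density $q$ *if $\liminf_t\min_s|A\cap[s,s+t)|/t\ge q$.*

**Definition 3** *A* martingale *is a computable betting strategy with positive rational capital. Before each value is revealed, it stakes a nonnegative rational amount, smaller than its capital, on one symbol. It gains the stake if that symbol appears and loses it otherwise. It learns $f$ if its capital along $f$ is unbounded.*

A class is learnable under a criterion if one device, with one choice of parameters, learns all its members.

The paper [3] contains several results and designates none as its main theorem. Our target is the separation of the criteria by the erasing pattern languages [3, Example 14], which is announced in its introduction and has its longest proof. It appears below as Theorem 7. We also reprove the general permanence bound for finite classes [3, Theorem 9].

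The proof in [3] is the only earlier proof of the separation that we know. It encodes each desired word by its own pair of variables, and we borrow this encoding. It then adds two selector strings and a constant marker, proves that the marker cannot move, and examines three ways to fill the selectors. For density it builds a second pattern and controls the alignment by Kolmogorov complexity. We show that the encoding alone suffices, because almost every word contains many zeros and many ones.

The closest other work is that of Mitchell, Scheffer, Sharma and Stephan [5], who bound the sizes of the smallest sets shattered by classes of pattern languages. We have seen only its abstract and claim no priority for shattering by pattern languages as such. Prediction under drift calls for shattered *intervals* that cover almost all arguments, and these are what we construct.

Section 2 turns forbidden words into learners. Section 3 contains the complete proofs of the two results of [3]. Section 4, which these proofs do not need, sharpens the bounds for pattern languages. No result of [3] is assumed.

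## 2 Frequency Learners and Martingales from Forbidden Words

Let $\mathcal C$ be a class of binary functions. A binary word $w$ of length $b$ is *forbidden at $t$* if no $f\in\mathcal C$ has $f(t)\ldots f(t+b-1)=w$. A learner that predicts the bitwise complement of $w$ is then correct at least once on these arguments. Part (b) below combines this with the classical doubling strategy, as used in [3, Proposition 6].

**Proposition 4** *Fix $b\ge1$.*

*(a) If from each $t\ge1$ one can compute a word of length $b$ forbidden at $t$, then $\mathcal C$ is learnable with frequency 1 out of $b$.*

*(b) If one word of length $b$ is forbidden at the start of each interval in an infinite, computable, increasing sequence of disjoint intervals of length $b$, then a martingale learns $\mathcal C$.*

**Proof.** (a): Predict the complement of the word forbidden at the current argument. Start afresh after the first correct prediction, or after $b$ errors. The latter never happens on $\mathcal C$.

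(b): Begin with capital $2^b$. In each of the intervals, stake $1,2,4,\ldots$ on the successive letters of the complement until one bet wins. Stake nothing elsewhere, and stop forever if all $b$ bets in an interval are lost. The stakes in one interval total less than $2^b$, so all bets are legal. On a member of $\mathcal C$, every interval yields a net gain of 1. ∎

## 3 Concrete Classes

We begin with finite classes. The count below is that of [3]. Since a single forbidden word suffices, there is no need to compute the set of possible continuations or to take majority votes over it.

**Theorem 5** ([3, Theorem 9]) *If $\mathcal S$ consists of at most $k$ computable binary functions and the constant $p$ satisfies $p-\log p>\log k$, then $\mathcal S[p]$ is learnable with frequency 1 out of $2p-1$.*

**Proof.** An interval of length $2p-1$ has $p$ subintervals of length $p$. By Definition 1, applied to the midpoint, each $f\in\mathcal S[p]$ agrees with a member of $\mathcal S$ on one of them. A uniformly random word does so with probability at most $kp2^{-p}<1$. Exhaustive search therefore finds a forbidden word, and Proposition 4(a) applies. ∎

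Taking $k=(2h^2)^h$ gives, as in [3], the upper bound for the languages accepted by deterministic automata with at most $h$ states over $\{0,1\}$.

We turn to pattern languages [1] in their erasing form [6]. A *pattern* $\pi$ is a nonempty string of variables and constants $0,1$. Its language $L(\pi)$ consists of the words obtained by substituting a binary word, possibly the empty word $\lambda$, for each variable. We identify words with their positions in the list $\lambda,0,1,00,01,10,11,000,\ldots$, and languages with their characteristic functions. Let $\mathcal P$ be the class of all $L(\pi)$. It contains the constant function 1, which is $L(x)$.

A set $I$ of words is *shattered* if each of its subsets has the form $L(\pi)\cap I$. For a word $u$, let $u(x,y)$ be obtained by writing $x$ for each 0 and $y$ for each 1.

Call $u$ *good* if it contains the factor $0110$ and each of the two letters occurs in it more than $|u|/3$ times. Otherwise call it *bad*.

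**Lemma 6** *(a) The number of bad words in $[0,t)$ is $o(t)$.*

*(b) Every interval of good words is shattered.*

**Proof.** (a): Among words of length $n\ge1$, the fraction avoiding $0110$ is at most $(15/16)^{\lfloor n/4\rfloor}$. The fraction failing the letter counts is at most $9/n$, by Chebyshev's inequality. So there are $o(2^n)$ bad words of length $n$, and summing over $n\le\log t$ proves the claim.

(b): Let $I$ be such an interval. Words of the forms $0^j$ and $10^j$ are bad, so all words in $I$ have the same length $n$ and the same first letter. The empty subset is obtained from the constant pattern $0$. For nonempty $U\subseteq I$, take two new variables for each $u\in U$ and concatenate in any order:

$$\pi=\prod_{u\in U}u(x_u,y_u).$$

Each $u\in U$ is generated by setting $x_u=0$, $y_u=1$ and erasing the other variables.

Conversely, suppose a substitution generates $w\in I$. Every variable occurs more than $n/3$ times, so the values of the variables have total length at most 2. If only one value is nonempty, then $w$ is a power of a word of length at most 2. If two are nonempty and their variables belong to different members of $U$, then $w=c^id^j$ for letters $c,d$. Neither kind of word contains $0110$. Hence $w=u(c,d)$ for some $u\in U$ and letters $c,d$. As $w$ contains both letters, it is $u$ or the complement of $u$. As it begins with the same letter as $u$, it is $u$. ∎

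The separation now follows. In part (a), the second case is the closure property observed in [3], and the first case lowers the permanence from 7 to 4.

**Theorem 7** (cf. [3, Example 14])

*(a) A martingale learns $\mathcal P[4]$, and hence its subclass $\mathcal P[7]$.*

*(b) For every permanence $p$, the class $\mathcal P[p]$ is neither frequency learnable nor learnable with positive uniform density.*

*(c) For every constant permanence $p$, the class $\mathcal P[p]$ is not learnable with positive density.*

**Proof.** (a): By Proposition 4(b), it suffices to show that for each $k$ the following values on seven consecutive words are forbidden.

| $1^k01$ | $1^k10$ | $1^k11$ | $0^{k+1}00$ | $0^{k+1}01$ | $0^{k+1}10$ | $0^{k+1}11$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | 0 | 1 | 1 | 1 | 0 | 1 |

Otherwise some $L(\pi)$ agrees with four consecutive columns, including the middle one. All constants of $\pi$ are then zeros.

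Suppose these columns include $1^k11$. Then $\pi$ has no constants. It generates $1^k01$ or $0^{k+1}01$, in which some letter occurs exactly once, so some variable occurs exactly once. Thus $\pi$ generates every word. But any four consecutive columns include a value 0.

Suppose instead that they are the last four columns. Since $0^{k+1}11\in L(\pi)$, the number $j$ of constants is at most $k+1$. The last letter of $0^{k+1}01$ comes from a variable $x$ that occurs once and has no constant after it. Erasing the other variables leaves $0^jx$, which generates $0^{k+1}10$. This again contradicts the table.

For the other two parts, fix a learner $M$. To *contradict $M$* on a set is to define $f$ there, from left to right, as 1 when $M$ predicts 0 and as 0 otherwise. A *$b$-block* is an interval $[jb,(j+1)b)$, and it is *good* if all its words are good. For fixed $b$, Lemma 6(a) shows that only $o(t)$ arguments below $t$ lie outside good $b$-blocks, since each bad word spoils just one block.

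(b): Build $f$ in stages $b=1,2,\ldots$, starting with $s=0$ and $L=\{0,1\}^*$. At stage $b$, choose a good $b$-block $B$ beyond $s+p(s)$ and beyond the arguments already treated. Let $f$ follow $L$ until $B$ begins, and contradict $M$ on $B$. By Lemma 6(b), some pattern language agrees with $f$ on $B$. Make it the new $L$ and put $s=\min B$. Each language is followed for as long as $p$ requires, so $f\in\mathcal P[p]$. Yet $M$ makes arbitrarily long runs of errors on $f$.

(c): Contradict $M$ on all good $p$-blocks and put $f=1$ on the other $p$-blocks. By Lemma 6(b), $f\in\mathcal P[p]$. The learner is correct at only $o(t)$ arguments below $t$. ∎

## 4 Sharper Bounds on Permanence

### 4.1 Martingale Learners

The constant 4 in Theorem 7(a) cannot be lowered.

**Theorem 8** *The class $\mathcal P[3]$ contains every binary function with $f(0)=f(1)=f(2)=1$. Consequently no martingale learns it.*

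**Proof.** It suffices to shatter any three consecutive words of length at least 2. They have the form $v0,v1,w0$ or $v1,w0,w1$, where $v\ne\lambda$ and $w$ is the successor of $v$.

Constant patterns give the subsets of size at most 1, and $x$ gives the whole triple. The patterns $vx$, $wx$, $x0$ and $x1$ give all pairs except $\{v1,w0\}$. For that pair there are two cases.

If $v=1^k$ and $w=0^{k+1}$, use $x^{k+1}y^{k+2}$. Since $k\ge1$, the words of length $k+1$ or $k+2$ that it generates are exactly those consisting of one repeated letter.

Otherwise $v=z01^k$ and $w=z10^k$ for some word $z$ and $k\ge0$. Use $zxcy^{k+1}$, where $c$ is a constant. Its words of length $|z|+k+2$ are $zc0^{k+1}$, $zc1^{k+1}$ and the members of $z\{0,1\}^{k+1}c$. For either $c$ these include $v1$ and $w0$. The choice $c=1$ excludes $v0$, and $c=0$ excludes $w1$.

Finally, given a martingale, choose each value from argument 3 onward to be a bit on which it does not bet. Its capital never rises again. ∎

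### 4.2 Density Learners

To remove the restriction on $p$ in Theorem 7(c), one pattern must control almost all words up to a given length. The pattern of Lemma 6 cannot do this, because its language is closed under bitwise complement. A few constants break the symmetry. Let $W_n$ be the set of words of length at most $n$.

**Lemma 9** *For every $\varepsilon>0$ and all sufficiently large $n$, there are disjoint sets $D,F\subseteq W_n$, with $|W_n\setminus D|\le\varepsilon|W_n|$, such that for each $X\subseteq D$ some pattern $\pi$ satisfies $L(\pi)\cap W_n=F\cup X$.*

**Proof.** Fix $r\ge1$ with $6\cdot2^{-r}\le\varepsilon$. Let $G$ consist of the words in $W_n$ that

1. contain each letter more than $r+n/3$ times,
2. contain more than $r$ occurrences of $0110$, and
3. do not begin with $1^r$.

As $n$ grows, all but a vanishing fraction of $W_n$ have length at least $3n/4$. The weak law of large numbers, applied to single letters and to disjoint groups of four letters, then shows that a vanishing fraction fail condition 1 or 2. At most a fraction $2^{-r}$ fail condition 3. Hence $|W_n\setminus G|\le\varepsilon|W_n|/3$ for large $n$.

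Split each $u\in G$ at its first $r$ ones, so that $u=u_01u_11\cdots1u_r$ with $u_0,\ldots,u_{r-1}\in0^*$. For $U\subseteq G$ put

$$\pi_U=P_0\,1\,P_1\,1\cdots1\,P_r,\qquad P_i=\prod_{u\in U}u_i(x_u,y_u),$$

with products taken in increasing order of $u$. Erasing variables shows that $L(\pi_U)$ contains $U$ and grows with $U$. Every variable occurs more than $n/3$ times. So in a substitution generating a word of $W_n$, the values of the variables have total length at most 2.

We claim that $L(\pi_U)\cap G=U$. Suppose a substitution generates $w\in G$. Unless it assigns one letter each to some pair $x_u,y_u$, the image of every $P_i$ avoids $0110$, as in Lemma 6. Each occurrence of $0110$ in $w$ would then use a constant 1. Distinct occurrences share no 1, so there would be at most $r$ of them, contrary to condition 2. Thus some pair $x_u,y_u$ receives one letter each. If $x_u=1$, then $w$ begins with $1^r$. If $x_u=y_u=0$, then $w$ has only $r$ ones. Both are excluded, so $w=u$, which proves the claim.

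It remains to make the words generated outside $G$ independent of $U$. Let $E=L(\pi_G)\cap(W_n\setminus G)$. Each word of $E$ can be generated using the variables of at most two members of $G$. Collect such members in a set $R$, so that $|R|\le2|E|$ and $E\subseteq L(\pi_R)$. By the claim and monotonicity,

$$L(\pi_U)\cap W_n=E\cup U\qquad\text{whenever }R\subseteq U\subseteq G.$$

Take $D=G\setminus R$, $F=E\cup R$ and $\pi=\pi_{R\cup X}$. Then $|W_n\setminus D|\le3|W_n\setminus G|\le\varepsilon|W_n|$. ∎

**Theorem 10** *For no permanence $p$ is $\mathcal P[p]$ learnable with positive density.*

**Proof.** Given $M$, construct $f$ in stages $j=1,2,\ldots$. Suppose $f$ is defined on $[0,s)$, where initially $s=0$. Apply Lemma 9 with $\varepsilon=1/j$ and with $n$ so large that $t=|W_n|$ is at least $s+p(s)$ and at least $js$. Note that $W_n=[0,t)$.

On $[s,t)$, contradict $M$ at the members of $D$ and follow the characteristic function of $F$ elsewhere. By the lemma, $f$ agrees with a pattern language on this interval. Hence the completed function belongs to $\mathcal P[p]$. Below $t$, the learner is correct at most $s+t/j\le2t/j$ times. The limit inferior of its rate of correct predictions is therefore 0. ∎

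## 5 Some Concluding Remarks

For the erasing pattern languages, a martingale succeeds at constant permanence $p$ exactly when $p\ge4$. Frequency, positive density and positive uniform density are unattainable at every permanence.

Membership in a pattern language is decidable, and all choices in our diagonalizations can be made by search. So if $p$ is computable, the function defeating a given learner can be taken computable. The negative results therefore also hold for the computability-preserving drift of [3, Section 4.1].
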